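# SWAF: Shaped and Weighted Advantage Features for Near-Optimal Zero-Shot Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot reinforcement learning compresses a reward into a few features and acts on that summary. Spectral features are known to be optimal for approximating the advantage of one policy, and for control under very strong regularization. We determine how well features can be chosen for the unregularized return itself, in any finite stochastic environment with a centered Gaussian reward prior. Our representation, Shaped and Weighted Advantage Features (SWAF), is computed by one semidefinite program. With $k$ linear features, it earns at least a $1/(1+\widetilde O(\sqrt{C\kappa/k}))$ fraction of the return of every agent that uses a task code of size $\kappa$ and whose occupancies are at most $C$ times the reference occupancy. The competing code may be linear, auto-regressive, or an arbitrary message with $\kappa$ bits. The hidden factor is the square root of the logarithm of an effective horizon. This trade-off is nearly tight in two senses. Even when $k$ linear features recover almost all of the optimal return, it is NP-hard to find $C^{1-\delta}k$ features that recover a constant fraction of it. Against nonlinear codes, the bound is tight up to $\sqrt{\log C}$ regardless of computation. We also prove a minimax counterpart, and show that unweighted spectral features can lose an unbounded factor when $C=2$.

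## 1 Introduction

A general-purpose agent must act well on rewards that are revealed only after training. Successor features (Dayan, 1993; Barreto et al., 2017; Borsa et al., 2019) and forward–backward (FB) representations (Touati and Ollivier, 2021) summarize the reward in $k$ numbers and execute a policy pretrained for that summary. An exact FB representation needs as many features as there are state–action pairs (Zheng et al., 2026). Performance therefore depends on which $k$ features are kept.

The available optimality theorems concern surrogates for performance. Ollivier (2025a) identifies the best features in the limit of strong behavior-cloning regularization, and leaves open how far that approximation extends. Tang et al. (2026) prove that their Spectral Universal Advantage Features (SUAF) best approximate the delayed advantage of a reference policy. They note that they have no theorem saying that the leading modes minimize control regret. For the expected return itself, Ollivier (2025b) gives a gradient method, but the objective is nonconvex. Cetin et al. (2024) enlarge the design space further with nonlinear task codes. Three questions remain. Which property of a feature set determines its return? Can nearly optimal features be found efficiently? How much can nonlinear codes add?

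We answer these questions with **Shaped and Weighted Advantage Features** (SWAF). The advantage is one of many potential-based shapings of a reward. We show that the return of a feature set is governed by the *mean* size of the shaped reward that it explains, whereas a singular value decomposition maximizes the *mean square*. Optimizing the potential and reweighting the state–action pairs corrects this mismatch, and the resulting problem is convex. Its solution loses a factor of about $C$ in dimension, or $\sqrt C$ in return, where $C$ is the usual coverage coefficient of offline reinforcement learning. We then show that no efficient method can improve either exponent, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We make three contributions:

1. We give a convex formula for the zero-shot return of any feature set, accurate up to logarithmic factors (Theorem 3.1).
2. We prove that $\widetilde O(C\kappa/\epsilon^2)$ efficiently computable linear features match every $C$-covered agent of size $\kappa$ up to a factor $1+\epsilon$ (Theorem 3.2). We also give a guarantee for worst-case rewards (Theorem 3.3).
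3. We prove nearly matching lower bounds: a computational one against linear features, and an unconditional one against nonlinear codes (Theorems 3.4 and 3.5).

## 2 Preliminaries

### 2.1 Markov Decision Processes

Consider a finite MDP with states $\mathcal S$, admissible state–action pairs $\mathcal X$, transition kernel $P$, initial distribution $\mu$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $Pu(s,a)=\sum_{s'}P(s'\mid s,a)u(s')$. The occupancies
$$d^\pi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(x_t=x)$$
form a polytope $\mathcal D$. The normalized return of $\pi$ on a reward $r$ is $\langle d^\pi,r\rangle$. For $\omega\ge0$ we write $\|\omega\|_{\mathcal D}=\max_{d\in\mathcal D}\langle d,\omega\rangle$. Unmarked norms are Euclidean.

We fix a reference policy $\pi_0$ whose occupancy $\rho$ is positive on $\mathcal X$. A policy is **$C$-covered** if $d^\pi\le C\rho$.

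Let $t_{\rm abs}\in[0,\infty]$ be the first time by which every trajectory has reached an absorbing state. The effective horizon and its logarithm are
$$T=H+\min\{t_{\rm abs},\ \lceil H\log(1/\rho_{\min})\rceil\},\qquad \Lambda=\log(4T),$$
where $\rho_{\min}=\min_x\rho(x)$. Thus $\Lambda$ is logarithmic in $H$ and at most doubly logarithmic in $1/\rho_{\min}$.

### 2.2 Task encoders and zero-shot return

Rewards follow an arbitrary centered Gaussian prior, written as
$$r_g(x)=\langle v(x),g\rangle,\qquad g\sim\mathcal N(0,I_N),$$
where the vectors $v(x)$ span $\mathbb R^N$. One example is *white noise on $\nu$*: the rewards are independent, with variance proportional to $1/\nu(x)$ on the support of $\nu$, and zero elsewhere. Up to radial normalization, the prior of Tang et al. (2026) is white noise on $\nu^+$. Here $\nu^+$ is the law of the pair that $\pi_0$ visits a positive geometric time after $x\sim\rho$.

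An **agent** encodes the task as a possibly randomized code $z$ and runs a policy $\pi_z$. Its return is $J=\mathbb E\langle d^{\pi_z},r_g\rangle$. It is $C$-covered if every $\pi_z$ is. An agent that ignores the task has $J=0$, so $J$ is also the expected improvement over $\pi_0$.

A set of $k$ linear features is a subspace $E\subseteq\mathbb R^N$ of dimension at most $k$. Its code is the orthogonal projection $z=\Pi_Eg$. The best policy given $z$ is an optimal policy for the posterior mean reward $r_{\Pi_Eg}$, which is the successor-feature rule (Ollivier, 2025b). Its return is
$$W(E)=\mathbb E\,h(\Pi_Eg),\qquad h(y)=\max_{d\in\mathcal D}\langle v_d,y\rangle,\qquad v_d=\sum_xd(x)v(x).$$
Since $h$ is convex and positively homogeneous, $W$ is monotone under inclusion and subadditive over orthogonal sums. Let $W_k=\max_{\dim E\le k}W(E)$. Let $W_\infty=W(\mathbb R^N)$ be the return with full knowledge of the reward.

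We compare different kinds of code by their **capacity** $\mathbb E\|\mathbb E[g\mid z]\|^2$. The capacity is at most $\kappa$ in each of the following cases (Appendix B.1):

- $z$ consists of $\kappa$ linear features;
- $z$ consists of $\kappa$ auto-regressive features, each chosen after seeing the earlier ones;
- $z$ is an arbitrary code with mutual information $I(g;z)\le\kappa/2$ nats.

## 3 Shaped and Weighted Advantage Features

We first relate return to shaped rewards and use this relation to define SWAF. We then state its average-case and minimax guarantees, followed by the lower bounds. All proofs are in Appendix B.

**Shaped rewards determine the return.** For a vector-valued potential $\Phi:\mathcal S\to\mathbb R^N$, let
$$b_\Phi(s,a)=v(s,a)+\gamma P\Phi(s,a)-\Phi(s).$$
Then $\langle b_\Phi,g\rangle$ is a potential-based shaping of $r_g$ (Ng et al., 1999). The flow equations give
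$$\sum_xd(x)b_\Phi(x)=v_d-(1-\gamma)\mathbb E_\mu\Phi\qquad\text{for all }d\in\mathcal D.\tag{1}$$
Let $\psi(s)=\mathbb E_{\pi_0}[\sum_t\gamma^tv(x_t)\mid s_0=s]$ be the successor features of $\pi_0$. Then $\langle b_\psi,g\rangle$ is the advantage $A^{\pi_0}_{r_g}$.

**Theorem 3.1 (Formula for the zero-shot return).** *For a subspace $E$, define*
$$G(E)=\max_{d\in\mathcal D}\ \inf_\Phi\ \sum_xd(x)\,\|\Pi_Eb_\Phi(x)\|.$$
*If every policy is $C$-covered, then*
$$\frac{G(E)}{3\sqrt\Lambda}\ \le\ W(E)\ \le\ \bigl(1+\sqrt{2\log C}\bigr)G(E).$$

The norm in $G$ is not squared. We can nevertheless obtain a spectral problem by introducing weights, since $2\beta=\inf_{\omega>0}(\beta^2/\omega+\omega)$ for $\beta\ge0$.

**Definition of SWAF.** Given a budget $k\ge1$, let $m=\lceil k/3\rceil$ and
$$M(\Phi,\omega)=\sum_x\frac{\rho(x)}{\omega(x)}\,b_\Phi(x)b_\Phi(x)^\top,$$
$$\Omega=\{\omega\ge1:\|\omega\|_{\mathcal D}\le2\},\qquad\mathcal Q_m=\{0\preceq Q\preceq I:\operatorname{tr}Q\le m\}.$$
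The eigenvectors of $M(\psi,1)$ are the right singular vectors of the advantage operator. A large $\omega(x)$ discounts the pair $x$, and the constraint permits this only on sets that no policy visits often. Consider the convex–concave program
$$\Gamma^2=\min_{\Phi,\ \omega\in\Omega}\ \max_{Q\in\mathcal Q_m}\operatorname{tr}\bigl(QM(\Phi,\omega)\bigr).\tag{2}$$
From a saddle point $(\Phi^*,\omega^*;Q^*)$, we build the features in three steps.

1. **Leading modes.** Let $F$ be the span of the top $m-1$ eigenvectors of $M(\Phi^*,\omega^*)$.
2. **Pooled modes.** Write $Q^*=\sum_jq_ju_ju_j^\top$ with orthonormal $u_j$. Split the indices into consecutive groups, opening a new group whenever the total of the $q_j$ would exceed $1$. Draw independent uniform signs $\sigma_j$. Let $E_\sigma$ be spanned by the vectors $e_I=\sum_{j\in I}\sigma_j\sqrt{q_j}\,u_j$, one for each group $I$.
3. **Output** $\widehat E=F+E_\sigma$.

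Any two consecutive groups have total greater than $1$, so there are at most $2m-1$ groups. Hence $\dim\widehat E\le3m-2\le k$.

**Near-optimality among all task encoders.** The following is our main result.

**Theorem 3.2 (Average-case near-optimality).** *For every MDP, Gaussian prior, reference policy and budget $k$, SWAF has the following property. Simultaneously for all $C$ and $\kappa$, and for every $C$-covered agent with capacity at most $\kappa$ and return $J$,*
$$\mathbb E_\sigma W(\widehat E)\ \ge\ \frac{J}{1+10\sqrt{\Lambda C\kappa/k}}.$$

The algorithm knows neither $C$ nor $\kappa$, and only the competitor has to be covered. The guarantee is multiplicative, so it remains informative when small codes recover only a small part of $W_\infty$. Two special cases are:

- With $k\ge100\Lambda C\kappa/\epsilon^2$ features, SWAF earns at least $J/(1+\epsilon)$.
- If every policy is $C$-covered, SWAF earns at least $W_k/(11\sqrt{\Lambda C})$ with no extra features.

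For worst-case rewards, let $\operatorname{Reg}(E)$ be the largest regret $h(g)-\langle d^{\pi_z},r_g\rangle$ of the successor-feature agent over $\|g\|\le1$. Let $\operatorname{Reg}_k^*$ be the infimum of the worst-case regret over all $E$ with $\dim E\le k$ and all maps from $\Pi_Eg$ to policies.

**Theorem 3.3 (Minimax near-optimality).** *If every policy is $C$-covered, a semidefinite program yields a subspace $F$ with $\dim F<2k$ and*
$$\operatorname{Reg}(F)\le17\sqrt{\Lambda C}\,\operatorname{Reg}^*_k.$$

**The cost of coverage is unavoidable.** The instances in the next two theorems have $\gamma=1/2$ and $T\le3$, so $\Lambda$ is a constant. The reference policy is uniform, and every policy is $C$-covered.

**Theorem 3.4 (Computational lower bound).** *For every $\delta\in(0,1/2)$, there are arbitrarily large constants $C$ with the following property. Given such an MDP, with white noise on $\nu^+$, and an integer $k$, it is NP-hard to distinguish between:*

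- *(Yes) $W_k\ge(1-\delta)W_\infty$.*
- *(No) For every $L\ge1$, every agent of capacity at most $Lk$ has $J\le\delta\sqrt{L/C^{1-\delta}}\;W_\infty$.*

*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no $L\in[1,C^{1-\delta}]$ does a randomized polynomial-time algorithm always find $Lk$ features with expected return at least $\sqrt{L/C^{1-\delta}}\;W_k$. Moreover, for each fixed $k'$, approximating the number $\operatorname{Reg}^*_{k'}$ within a factor $C^{1/2-\delta}$ is NP-hard.*

On these instances, Theorem 3.2 gives $\Omega(\sqrt{L/C})\,W_k$ with $Lk$ features. The two bounds agree up to $C^\delta$ along the whole trade-off between dimension and return.

**Theorem 3.5 (Linear versus nonlinear codes).** *There is a universal $c>0$ such that, for all integers $C,n\ge2$, some such MDP with independent Gaussian rewards has an agent of capacity at most $\kappa=2\log n$ whose return satisfies*
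$$J\ \ge\ c\,\sqrt{\frac{C\kappa}{k\log C}}\;W_k\qquad\text{for all }k\ge(C\log C)^2.$$

Theorems 3.2 and 3.5 show that, in the worst case, nonlinear encoding saves a factor $C$ in size, up to logarithms.

## 4 Methods

We now explain how to solve (2), give a simpler variant, and discuss the reference policy.

**Solving the program.** Let $\mathbf b_\Phi$ be the matrix with columns $b_\Phi(x)$. By Schur complements and linear programming duality, (2) minimizes $m\lambda+\operatorname{tr}Z$ over $\lambda\ge0$, $Z\succeq0$, $\omega\ge1$, $\Phi$ and $U:\mathcal S\to\mathbb R$, subject to
$$\begin{pmatrix}\lambda I+Z&\mathbf b_\Phi\\ \mathbf b_\Phi^\top&\operatorname{diag}(\omega/\rho)\end{pmatrix}\succeq0,\qquad U(s)\ge\omega(s,a)+\gamma PU(s,a),\qquad\mathbb E_\mu U\le2H.$$
This is a semidefinite program of polynomial size, and $Q^*$ is a dual variable. For rational input, the variables can be confined to a box of exponential size. Also, $\Gamma$ is either zero or at least $2^{-\mathrm{poly}}$, by comparison with the least-squares value $\min_\Phi\operatorname{tr}M(\Phi,1)$. The ellipsoid method therefore computes SWAF in polynomial time up to exponentially small errors, which we omit throughout.

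**A variant that uses only the reference advantage.** One can avoid optimizing over potentials and policies. Let
$$Q\in\arg\max_{Q'\in\mathcal Q_m}\sum_x\rho(x)\sqrt{b_\psi(x)^\top Q'b_\psi(x)},\qquad\omega(x)=\sqrt{b_\psi(x)^\top Q\,b_\psi(x)}.\tag{3}$$
Apply steps 1–3 to $(\psi,\omega;Q)$, omitting pairs with $b_\psi(x)=0$. Without the square root, (3) is the usual spectral objective.

**Theorem 4.1 (Unsquared advantage features).** *The features obtained from (3) satisfy Theorem 3.2 with $10\sqrt\Lambda$ replaced by $7T$.*

Thus the advantage operator of a single policy suffices to select features for optimal control. Optimizing the potential replaces the polynomial horizon factor by a logarithmic one.

**Choosing the reference policy.** The reference that covers all policies with the smallest $C$ is found by linear programming. It has $C\le|\mathcal X|$, as one sees by averaging one maximizer of $d(x)$ for each $x$. A much better reference always exists.

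**Theorem 4.2 (Existence of a good reference).** *Suppose that $\rho$ covers every policy with constant $C$, and let $\Lambda$ be defined from $\rho$. For every $k$ there is a reference policy for which SWAF satisfies*
$$\mathbb E_\sigma W(\widehat E)\ \ge\ \frac{W_k}{32\sqrt\Lambda\,(1+\sqrt{2\log C})}.$$

By Theorem 3.4, such a reference cannot be found efficiently unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Up to logarithms, the difficulty of feature selection lies in the choice of behavior data.

## 5 Example and Analysis

The following example shows that the weights are needed.

**Setup.** Let $\gamma=1/2$ and $\eta\in(0,1)$. There are initial states $0,1,\dots,k$, with $\mu(0)=1-\eta$ and $\mu(i)=\eta/k$ for $i\ge1$. Each has two actions and two absorbing leaves of its own, and each leaf has one action. In state $i$, action $a$ reaches leaf $a$ with probability $(1+\theta_i)/2$, and the other leaf otherwise. We take $\theta_0=1/2$ and $\theta_i=1$ for $i\ge1$. The reference is uniform, so every policy is $2$-covered. The prior is white noise on $\nu^+$: each leaf of $i$ has reward variance $2/\mu(i)$.

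**Analysis.** Let $e_i$ be the unit vector along the difference of the two leaf coordinates of $i$. The advantages in state $i$ are $\pm\theta_i\langle e_i,g\rangle/\sqrt{\mu(i)}$. Hence $M(\psi,1)=\frac12\sum_i\theta_i^2e_ie_i^\top$. The immediate reward contrast vanishes, so both SUAF and the full advantage operator select $e_1,\dots,e_k$.

Observing $\langle e_i,g\rangle$ adds $\theta_i\sqrt{\mu(i)/(2\pi)}$ to the return. Therefore
$$\frac{W(\operatorname{span}(e_1,\dots,e_k))}{W(\operatorname{span}(e_0))}=2\sqrt{\frac{k\eta}{1-\eta}},$$
which tends to zero with $\eta$. The $k$ leading modes are arbitrarily worse than one well-chosen feature, because they describe strong action effects in states that almost never occur. By Theorem 3.2, SWAF is within a universal constant of $W_k$ on this example.

## 6 Conclusion

Choosing features for zero-shot control is tractable at the price of a factor of about $C$ in dimension or $\sqrt C$ in return. These exponents are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and the same factors describe the power of nonlinear task codes. Our results assume a known finite model and a centered Gaussian prior. We do not study the cost of learning the features or the policies $\pi_z$ from samples, and we do not know whether the factor $\sqrt\Lambda$ is necessary.

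## References

- A. Barreto et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.
- M. Bellare, O. Goldreich, M. Sudan. Free bits, PCPs, and nonapproximability. *SIAM J. Comput.*, 1998.
- D. Borsa et al. Universal successor features approximators. ICLR, 2019.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- E. Cetin, A. Touati, Y. Ollivier. Finer behavioral foundation models via auto-regressive features and advantage weighting. arXiv:2412.04368, 2024.
- P. Dayan. Improving generalization for temporal difference learning: the successor representation. *Neural Computation*, 1993.
- A. Deshpande, M. Tulsiani, N. Vishnoi. Algorithms and hardness for subspace approximation. SODA, 2011.
- C. Ding, D. Zhou, X. He, H. Zha. R1-PCA. ICML, 2006.
- I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC, 2014.
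- R. Latała, K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 1994.
- D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- V. Milman, G. Pisier. Banach spaces with a weak cotype 2 property. *Israel J. Math.*, 1986.
- D. Minzer, K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. STOC, 2024. arXiv:2404.07441.
- A. Naor, O. Regev, T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. STOC, 2013.
- A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.
- Y. Ollivier. Which features are best for successor features? arXiv:2502.10790, 2025a.
- Y. Ollivier. Tackling the zero-shot RL loss directly. arXiv:2502.10792, 2025b.
- M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.
- H. Tang et al. SUAF: spectral universal advantage features for zero-shot policy improvement. arXiv:2611.27919, 2026.
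- A. Touati, Y. Ollivier. Learning one representation to optimize all rewards. NeurIPS, 2021.
- K. Varadarajan, S. Venkatesh, Y. Ye, J. Zhang. Approximating the radii of point sets. *SIAM J. Comput.*, 2007.
- C. Zheng, R. K. Jayanth, B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399, 2026.

## Appendix A. Related Works and Discussion

**Optimal features.** The table lists the closest results. To our knowledge, earlier work gives neither an approximation guarantee nor a hardness result for the unregularized return in general stochastic environments.

| Work | Criterion | Result |
|---|---|---|
| Ollivier (2025a) | Strongly regularized return | Optimal to first order in the inverse temperature |
| Tang et al. (2026) | Error in one policy's delayed advantage | Optimal rank-$k$ approximation |
| Ollivier (2025b) | Expected return | Gradient method |
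| Cetin et al. (2024) | Expressivity of task codes | Auto-regressive codes are universal |
| This paper | Expected return and minimax regret | Approximation algorithms and nearly matching lower bounds |

Tang et al. (2026) also use shaping. They choose a potential for each reward, to reduce the truncation error of fixed features. Our potential is chosen jointly with the features and is not used at test time. Their agent may also read the immediate reward contrast at the current state, whereas our agents see only the task code. The contrast is zero in Section 5, so that example applies to their agent as well.

**Borrowed techniques.** Unsquared principal component objectives appear in Ding et al. (2006) and Naor et al. (2013). The weights $\omega$ are a change of density in the spirit of Lewis (1978). Bounding widths by Gaussian averages is the theme of weak cotype 2 (Milman and Pisier, 1986). Pooling eigenvectors with random signs follows Varadarajan et al. (2007) and Deshpande et al. (2011). The truncation in Lemma B.2 is the usual proof of the level-one inequality (Talagrand, 1996). The lower bounds use the collision value of a projection game (Dinur and Steurer, 2014) and the long code (Bellare et al., 1998). The sharp exponent in Theorem 3.4 rests on Minzer and Zheng (2024).

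## Appendix B. Theory Proofs

### B.1 Cited results and conventions

Besides Sion's minimax theorem, we use three published results.

- **Khinchin–Kahane inequality** (Latała and Oleszkiewicz, 1994). If $p$ is a seminorm and $\varepsilon$ is a uniform sign vector, then $(\mathbb Ep(\varepsilon)^2)^{1/2}\le\sqrt2\,\mathbb Ep(\varepsilon)$. By the central limit theorem, this also holds for standard Gaussian $\varepsilon$.
- **Bernstein's maximal inequality** (Boucheron et al., 2013, Chapter 2). Suppose each of $C$ variables is a sum of independent centered terms bounded by $b$, with total variance at most $\varsigma^2$. Their expected maximum is at most $\varsigma\sqrt{2\log C}+(b/3)\log C$.
- **Hardness of projection games** (Minzer and Zheng, 2024, Theorem 1.3). A projection game is a bipartite graph with a map $\phi_e:[R]\to[R]$ on each edge $e=(i,j)$. Its value is the largest fraction of edges with $\phi_e(a_i)=\ell_j$, over labelings $(a_i),(\ell_j)$. For all $\epsilon,\tau>0$ there are arbitrarily large $R$ for which it is NP-hard to distinguish value at least $1-\tau$ from value at most $R^{-1+\epsilon}$. (We have padded both alphabets to size $R$, which preserves the value.)

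**Capacity.** Consider $\kappa$ adaptively chosen linear measurements. Orthonormalize each direction against the earlier ones. Given the past, each new measurement $\zeta_j$ is standard normal, and the posterior mean is $\sum_j\zeta_ju_j$ with orthonormal $u_j$. So the capacity is at most $\kappa$.

For a general code, let $y=\mathbb E[g\mid z]$. The Donsker–Varadhan inequality with the test function $\langle y,\cdot\rangle$ shows that the posterior has divergence at least $\|y\|^2/2$ from the prior. Averaging gives $\mathbb E\|y\|^2\le2I(g;z)$.

**The saddle point.** The objective in (2) is linear in $Q$ and jointly convex in $(\Phi,\omega)$. The sets $\Omega$ and $\mathcal Q_m$ are compact. The inner maximum is coercive in $\Phi$, because $\Phi\mapsto\gamma P\Phi-\Phi$ is injective. By Sion's theorem, a saddle point exists. Writing $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues, padded with zeros, it satisfies
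$$\lambda_m\bigl(M(\Phi^*,\omega^*)\bigr)\le\frac{\Gamma^2}{m},\qquad\operatorname{tr}\bigl(Q^*M(\Phi,\omega)\bigr)\ge\Gamma^2\quad\text{for all }\Phi\text{ and }\omega\in\Omega.\tag{4}$$

### B.2 Three lemmas

The first lemma bounds what a competitor can gain from the discarded modes. The other two show that the pooled modes earn a return comparable to $\Gamma$.

**Lemma B.1 (Discarded modes).** *Let $\omega\ge0$ be positive wherever $b_\Phi\ne0$. Let $M=M(\Phi,\omega)$, and let $F$ be spanned by its top $m-1$ eigenvectors. For every occupancy $d\le C\rho$ and every vector $u$,*
$$\Bigl|\sum_xd(x)\langle b_\Phi(x),u\rangle\Bigr|\le\sqrt{C\,\|\omega\|_{\mathcal D}\;u^\top Mu}.\tag{5}$$
*Every $C$-covered agent of capacity at most $\kappa$ satisfies*
$$J\le W(F)+\sqrt{C\kappa\,\|\omega\|_{\mathcal D}\,\lambda_m(M)}.$$

*Proof.* By Cauchy–Schwarz, the square of the left side of (5) is at most $\langle d,\omega\rangle\sum_xd(x)\langle b_\Phi(x),u\rangle^2/\omega(x)$. Using $d\le C\rho$ in the second factor gives (5).

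Write $d_z=d^{\pi_z}$ and $y=\Pi_{F^\perp}\mathbb E[g\mid z]$. Conditioning on $z$,
$$J=\mathbb E\langle v_{d_z},\Pi_Fg\rangle+\mathbb E\langle v_{d_z},y\rangle.$$
The first term is at most $\mathbb Eh(\Pi_Fg)=W(F)$. By (1) and $\mathbb Ey=0$, the second equals $\mathbb E\sum_xd_z(x)\langle b_\Phi(x),y\rangle$. Now apply (5), together with $y^\top My\le\lambda_m(M)\|y\|^2$ and $\mathbb E\|y\|\le\sqrt\kappa$. ∎

**Lemma B.2 (Shaping by the average optimal value).** *Let $B$ be an $N\times N$ matrix. Let $\varepsilon$ be a standard Gaussian or uniform sign vector, and put $w=\mathbb Eh(B\varepsilon)$ and $\beta_\Phi(x)=\|B^\top b_\Phi(x)\|$. Then:*

*(a) $\|\beta_\psi\|_{\mathcal D}\le2\sqrt2\,Tw$.*

*(b) Some potential $\Phi$ satisfies $\|\beta_\Phi\|_{\mathcal D}\le3\sqrt\Lambda\,w$.*

*Proof.* Let $V_\varepsilon$ be the unnormalized optimal value function of the reward $r_{B\varepsilon}$. Define its optimality gap by
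$$\Delta_\varepsilon(s,a)=V_\varepsilon(s)-\langle B^\top v(s,a),\varepsilon\rangle-\gamma PV_\varepsilon(s,a)\ \ge0.$$

**Step 1: Every policy accumulates the same average gap.** Let $U=\mathbb EV_\varepsilon$ and $\bar\Delta=\mathbb E\Delta_\varepsilon=U-\gamma PU\ge0$. We have $U\ge0$, since the value of a fixed policy has mean zero. Also $\mathbb E_\mu U=Hw$. The flow equations give
$$\langle d,\bar\Delta\rangle=w\qquad\text{for every }d\in\mathcal D.\tag{6}$$

**Step 2: Averaging $U$ along a policy.** Fix a policy with occupancy $d$, and let $a_t=\gamma^t\mathbb EU(s_t)$. Since $\bar\Delta\ge0$, the sequence $a_t$ is nonincreasing, so $a_t\le Hw$.

Let $t_0=T-H$. We claim that $a_t\le\gamma^{t-t_0}Hw$ for $t\ge t_0$. If $t_0=t_{\rm abs}$, this holds because the state no longer changes. Otherwise $\gamma^{t_0}\le\rho_{\min}$. In that case (6) with $d=\rho$ gives $\bar\Delta\le w/\rho_{\min}$, hence $U\le Hw/\rho_{\min}$, and the claim follows. Therefore
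$$\sum_{s,a}d(s,a)U(s)=\frac1H\sum_ta_t\le Tw.$$

**Step 3: A second-moment bound.** The function $O_\varepsilon(s)=V_\varepsilon(s)+V_{-\varepsilon}(s)$ is a seminorm in $\varepsilon$ with mean $2U(s)$. By Khinchin–Kahane and Step 2,
$$\sum_{s,a}d(s,a)\bigl(\mathbb EO_\varepsilon(s)^2\bigr)^{1/2}\le2\sqrt2\,Tw.\tag{7}$$
The value from $s$ of any policy, stationary or not, lies in $[-V_{-\varepsilon}(s),V_\varepsilon(s)]$. Hence both $\Delta_\varepsilon(s,a)$ and $|A^{\pi_0}_{r_{B\varepsilon}}(s,a)|$ are at most $O_\varepsilon(s)$. Since $\beta_\psi(x)^2=\mathbb EA^{\pi_0}_{r_{B\varepsilon}}(x)^2$, inequality (7) proves (a).

**Step 4: The potential.** Let $\Pi$ be the orthogonal projection onto the range of $B^\top$. Choose $\Phi$ with $B^\top\Phi(s)=\Pi\,\mathbb E[V_\varepsilon(s)\varepsilon]$. Since $\mathbb E\varepsilon\varepsilon^\top=I$,
$$B^\top b_\Phi(x)=-\Pi\,\mathbb E[\Delta_\varepsilon(x)\varepsilon].$$
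Thus $\beta_\Phi(x)\le\mathbb E[\Delta_\varepsilon(x)Y]$, where $Y=\langle u,\varepsilon\rangle$ for some unit vector $u$ depending on $x$.

For $t\ge0$ we have $\mathbb P(Y>t)\le e^{-t^2/2}$, and so $\mathbb E(Y-t)_+^2\le2e^{-t^2/2}$. Using $Y\le t+(Y-t)_+$, $0\le\Delta_\varepsilon\le O_\varepsilon$ and Cauchy–Schwarz,
$$\beta_\Phi(s,a)\le t\,\bar\Delta(s,a)+\sqrt2\,e^{-t^2/4}\bigl(\mathbb EO_\varepsilon(s)^2\bigr)^{1/2}.$$
By (6) and (7), $\|\beta_\Phi\|_{\mathcal D}\le(t+4Te^{-t^2/4})w$. The choice $t=2\sqrt\Lambda$ gives $(2\sqrt\Lambda+1)w\le3\sqrt\Lambda\,w$. ∎

**Lemma B.3 (Pooling).** *Let $Q=\sum_jq_ju_ju_j^\top\in\mathcal Q_m$. Let $B$ have columns $\sqrt{q_j}u_j$, and build $E_\sigma$ from $Q$ as in step 2. For a uniform sign vector $\varepsilon$,*
$$\mathbb E_\sigma W(E_\sigma)\ge\sqrt{2/\pi}\;\mathbb Eh(B\varepsilon).$$

*Proof.* Fix $\sigma$, and let the $\zeta_I$ be independent standard normals. The vectors $e_I$ are orthogonal and have norm at most $1$. So $\Pi_{E_\sigma}g$ has the law of $\sum_I\zeta_Ie_I$ plus an independent centered Gaussian. Condition on the signs of the $\zeta_I$ and apply Jensen's inequality:
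$$W(E_\sigma)\ge\sqrt{2/\pi}\;\mathbb E_\zeta\,h\Bigl(\sum_I\operatorname{sgn}(\zeta_I)e_I\Bigr).$$
Now average over $\sigma$. The products $\sigma_j\operatorname{sgn}(\zeta_I)$, for $j\in I$, are independent uniform signs. ∎

### B.3 Proof of Theorem 3.2

Let $B$ be the matrix of Lemma B.3 for $Q^*$, so that $BB^\top=Q^*$. Let $w=\mathbb Eh(B\varepsilon)$ for a uniform sign vector $\varepsilon$. Take $\Phi$ from Lemma B.2(b), and write $\beta=\beta_\Phi$.

If $\beta=0$, then $\Gamma=0$ by (4). Otherwise $\omega=1+\beta/\|\beta\|_{\mathcal D}$ belongs to $\Omega$, and (4) gives
$$\Gamma^2\le\sum_x\frac{\rho(x)\beta(x)^2}{\omega(x)}\le\|\beta\|_{\mathcal D}\langle\rho,\beta\rangle\le\|\beta\|_{\mathcal D}^2.$$
In both cases, Lemmas B.2 and B.3 and the monotonicity of $W$ yield
$$\Gamma\ \le\ 3\sqrt\Lambda\;\mathbb Eh(B\varepsilon)\ \le\ 3\sqrt{\pi\Lambda/2}\;\mathbb E_\sigma W(\widehat E).\tag{8}$$
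Apply Lemma B.1 to $(\Phi^*,\omega^*)$. By (4) and (8),
$$J\le W(F)+\Gamma\sqrt{2C\kappa/m}\le\Bigl(1+3\sqrt{\pi\Lambda C\kappa/m}\Bigr)\mathbb E_\sigma W(\widehat E).$$
Finally, $m\ge k/3$ and $3\sqrt{3\pi}<10$. ∎

### B.4 Proof of Theorem 3.1

Let $\beta_\Phi(x)=\|\Pi_Eb_\Phi(x)\|$. By Sion's theorem, $G(E)=\inf_\Phi\|\beta_\Phi\|_{\mathcal D}$. The lower bound is Lemma B.2(b) with $B=\Pi_E$ and Gaussian $\varepsilon$.

For the upper bound, fix $\Phi$. The variable $Y(x)=\langle b_\Phi(x),\Pi_Eg\rangle$ is centered normal with standard deviation $\beta_\Phi(x)$. By (1), $W(E)=\mathbb E\max_d\langle d,Y\rangle$. For every $d\in\mathcal D$ and $t\ge0$,
$$\langle d,Y\rangle\le t\|\beta_\Phi\|_{\mathcal D}+C\langle\rho,(Y-t\beta_\Phi)_+\rangle.$$
Moreover, $\mathbb E(Y-t\beta_\Phi)_+\le e^{-t^2/2}\beta_\Phi$. Take $t=\sqrt{2\log C}$, and then the infimum over $\Phi$. ∎

### B.5 Proof of Theorem 3.3

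Let $\operatorname{wid}(E)=\max_{d,d'\in\mathcal D}\|\Pi_{E^\perp}(v_d-v_{d'})\|$. The successor-feature policy is optimal for $\Pi_Eg$, so $\operatorname{Reg}(E)\le\operatorname{wid}(E)$. Conversely, for a unit vector $u\perp E$, the tasks $u$ and $-u$ have the same code, and their regrets sum to $h(u)+h(-u)$. Hence
$$\operatorname{Reg}_k^*\ge\tfrac12\min_{\dim E\le k}\operatorname{wid}(E).\tag{9}$$

Replace $v$ by $(I-Q)v$ in the definition of $b_\Phi$. Minimize $\lambda_1(M)$ over $Q\in\mathcal Q_k$, $\Phi$ and $\omega\in\Omega$. This is a semidefinite program, since $b_\Phi$ is affine in $(Q,\Phi)$. Call its value $\lambda^*$.

**Step 1: Bounding the value.** Fix $E$ with $\dim E\le k$, and set $Q=\Pi_E$. What remains is program (2) with $m=1$ and embedding $\Pi_{E^\perp}v$. The first inequality in (8) applies, since its proof does not use that the embedding spans $\mathbb R^N$. With $m=1$ we have $\|B\varepsilon\|^2=\sum_jq_j\le1$. By the symmetry of $\varepsilon$, it follows that $\mathbb Eh(\Pi_{E^\perp}B\varepsilon)\le\operatorname{wid}(E)/2$. Minimizing over $E$ and using (9) gives $\sqrt{\lambda^*}\le3\sqrt\Lambda\operatorname{Reg}^*_k$.

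**Step 2: Rounding.** Take an optimal $(Q,\Phi,\omega)$. Let $F$ be spanned by the eigenvectors of $Q$ with eigenvalue above $1/2$, so $\dim F<2k$. Every unit vector $u\perp F$ equals $(I-Q)u'$ for some $u'$ with $\|u'\|\le2$. By (1) and (5),
$$\langle v_d-v_{d'},u\rangle=\sum_x\bigl(d(x)-d'(x)\bigr)\langle b_\Phi(x),u'\rangle\le4\sqrt{2C\lambda^*}.$$
Thus $\operatorname{Reg}(F)\le12\sqrt{2\Lambda C}\operatorname{Reg}^*_k$, and $12\sqrt2<17$. ∎

### B.6 Proof of Theorem 3.4

Take a projection game with edge set $\mathcal E$, no isolated vertices, completeness $1-\tau$ and soundness $\xi$. We choose $\tau=\delta/2$ and $\xi=R^{-1+\delta/4}$. Fix an integer $D\ge\max\{2\pi R/\tau^2,2k'\}$.

**Step 1: The MDP.** For each right vertex $j$ and label $\ell$, create a *cell* of
$$n_{j\ell}=D\sum_{e\ni j}\bigl(|\phi_e^{-1}(\ell)|+1\bigr)$$
absorbing leaves. There are $n=2RD|\mathcal E|$ leaves in total. Each leaf has two actions with independent standard normal rewards. All other rewards are zero.

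The initial state is the left endpoint $i$ of a uniformly random edge. It has $R$ label actions and $R$ blank actions. After the action, a uniformly random edge $e=(i,j)$ at $i$ is drawn. A label action $a$ sets $\ell=\phi_e(a)$, and a blank action draws $\ell$ uniformly. The next state is a uniformly random leaf of cell $(j,\ell)$. Set
$$k=\sum_j\max_\ell n_{j\ell}.$$

The uniform policy reaches cell $(j,\ell)$ with probability $n_{j\ell}/n$. So $\nu^+$ is uniform on the leaf–action pairs, and the prior is white noise on $\nu^+$. With $p_j=\deg(j)/|\mathcal E|$, we have
$$n_{j\ell}\ge p_jn/(2R).\tag{10}$$
Every policy therefore reaches each leaf with probability at most $2R/n$. Hence every policy is $C$-covered with $C=4R$.

**Step 2: The optimal return.** The better reward at a leaf has mean $1/\sqrt\pi$ and variance at most $1$, independently across leaves. An initial action puts probability at most $1/D$ on each leaf. So the corresponding average of the better rewards has variance at most $1/D$. The expected maximum over $2R$ actions is then at most $1/\sqrt\pi+\sqrt{2R/D}$. Half of the occupancy is on the leaves. With $w_0=1/(2\sqrt\pi)$, we get
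$$w_0\le W_\infty\le(1+\tau)w_0.$$

**Step 3: Completeness.** Suppose the labeling $(a_i),(\ell_j)$ satisfies a $1-\tau$ fraction of the edges. For each leaf in the cells $(j,\ell_j)$, use the difference of its two rewards as a feature. This uses at most $k$ features. Play $a_i$ in state $i$, the better action at these leaves, and a fixed action at all other leaves. This shows
$$W_k\ge(1-\tau)w_0\ge(1-\delta)W_\infty.$$

**Step 4: Soundness.** Suppose the value of the game is at most $\xi$. Fix a policy, and let $\alpha_j(\ell)$ be the conditional law of $\ell$ given $j$. For any right labeling $(\ell_j)$, the probability of playing a label action and obtaining $\ell=\ell_j$ is at most $\xi$. Blank actions contribute at most $1/R\le\xi$. Hence
$$\sum_jp_j\max_\ell\alpha_j(\ell)\le2\xi.$$
For the uniform policy, this says $k\le2\xi n$. For any policy with occupancy $d$, (10) gives
$$\|v_d\|^2\le\frac14\sum_{j,\ell}\frac{p_j^2\alpha_j(\ell)^2}{n_{j\ell}}\le\frac{R\xi}{n}\le\frac{2R\xi^2}{k}.\tag{11}$$
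An agent of capacity at most $Lk$ therefore has
$$J=\mathbb E\langle v_{d_z},\mathbb E[g\mid z]\rangle\le\sqrt{2LR\xi^2}=\sqrt{2L}\,R^{-1/2+\delta/4}.$$
For large $R$, this is at most $\delta w_0\sqrt{L/C^{1-\delta}}$. This proves the first claim.

**Step 5: Search algorithms.** Let $\theta=\sqrt{L/C^{1-\delta}}$. An algorithm as in the theorem has expected return at least $(1-\tau)\theta w_0$ on Yes instances, and at most $\delta\theta w_0$ on No instances. The gap is a positive constant. To estimate the expected return, run the algorithm to get $E$, sample $g$, and compute $h(\Pi_Eg)$ by linear programming. These samples have bounded variance, because $h$ is $1$-Lipschitz and $0\le W(E)\le W_\infty$. Averaging them decides the game with bounded error.

**Step 6: Minimax regret.** On No instances, (11) gives $\operatorname{Reg}^*_{k'}\le2\sqrt{2R\xi^2/k}$.

On Yes instances, let $y$ range over the leaves used in Step 3. Let $p(y)$ be the probability of reaching $y$ under the labels $a_i$, and let $e_y$ be the unit vector along the reward difference at $y$. Then $\sum_yp(y)^2\ge(1-\tau)^2/k$. Since $p$ is constant on cells of size at least $2k'$, we also have $k'\max_yp(y)^2\le\frac12\sum_yp(y)^2$.

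For any signs $\sigma_y$, the vector $x_\sigma=2^{-1/2}\sum_y\sigma_yp(y)e_y$ has the form $v_d-v_{d'}$. If $\dim E\le k'$, then $\sum_y\|\Pi_Ee_y\|^2\le k'$. For uniform signs, it follows that
$$\mathbb E\|\Pi_{E^\perp}x_\sigma\|^2=\tfrac12\sum_yp(y)^2\bigl(1-\|\Pi_Ee_y\|^2\bigr)\ge\tfrac14\sum_yp(y)^2.$$
By (9), $\operatorname{Reg}^*_{k'}\ge(1-\tau)/(4\sqrt k)$. The ratio of the two bounds is $\Omega(R^{1/2-\delta/4})$, which exceeds $C^{1/2-\delta}$ for large $R$. ∎

### B.7 Proof of Theorem 3.5

The initial state is a uniformly random function $f:[n]\to[C]$, and the actions are $a\in[C]$. After the action, $j\in[n]$ is drawn uniformly. If $f(j)=a$, the process moves to an absorbing leaf $j$ with reward $g_j$. Otherwise it moves to an absorbing sink with reward zero. The leaves and the sink have one action each.

The uniform policy reaches each leaf with probability $1/(nC)$ and the sink with probability $1-1/C$. No policy reaches a given leaf with probability above $1/n$. So every policy is $C$-covered.

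**The nonlinear agent.** Let $z=\arg\max_jg_j$, and play $a=f(z)$. The capacity is at most $2\log n$. Leaf $z$ is reached with probability $1/n$, and every other leaf with probability $1/(nC)$. Hence, for a universal $c'>0$,
$$J=\frac{1-1/C}{2n}\,\mathbb E\max_jg_j\ge\frac{c'\sqrt{\log n}}n.$$

**Linear features.** Let $\dim E\le k$ and $y=\Pi_Eg$. Since $y$ is centered,
$$W(E)=\frac1{2n}\,\mathbb E_g\mathbb E_f\max_a\sum_j\Bigl(\mathbf 1\{f(j)=a\}-\frac1C\Bigr)y_j.$$
Given $y$, each sum has independent centered terms bounded by $\|y\|_\infty$, with total variance at most $\|y\|^2/C$. We have $\mathbb E\|y\|\le\sqrt k$ and $\mathbb E\|y\|_\infty\le(\mathbb E\sum_jy_j^4)^{1/4}\le(3k)^{1/4}$. By Bernstein's maximal inequality,
$$W(E)\le\frac1{2n}\Bigl(\sqrt{\frac{2k\log C}C}+\frac{(3k)^{1/4}\log C}3\Bigr)\le\frac1n\sqrt{\frac{k\log C}C}.$$
The last step uses $k\ge(C\log C)^2$. Comparing this with $J$ proves the theorem. ∎

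### B.8 Proof of Theorem 4.1

Suppose $\omega(x)=0$ at a pair with $b_\psi(x)\ne0$. Replacing $Q$ by $(1-t)Q+tI/N$ would gain order $\sqrt t$ in (3) and lose only $O(t)$, contradicting optimality.

So the objective is differentiable at $Q$, with gradient $M/2$, where $M=M(\psi,\omega)$. First-order optimality gives
$$m\lambda_m(M)\le\max_{Q'\in\mathcal Q_m}\operatorname{tr}(Q'M)=\operatorname{tr}(QM)=\langle\rho,\omega\rangle\le\|\omega\|_{\mathcal D}.$$
Lemma B.1 now yields $J\le W(F)+\|\omega\|_{\mathcal D}\sqrt{C\kappa/m}$.

With $B$ as in Lemma B.3, we have $\omega=\beta_\psi$. Lemmas B.2(a) and B.3 give $\|\omega\|_{\mathcal D}\le2\sqrt\pi\,T\,\mathbb E_\sigma W(\widehat E)$. The claim follows from $m\ge k/3$ and $2\sqrt{3\pi}<7$. ∎

### B.9 Proof of Theorem 4.2

Let $E$ attain $W_m$. By subadditivity, $W(E)\ge W_k/3$. Let $d^*$ attain the maximum in $G(E)$, and use the reference occupancy $\rho'=(\rho+d^*)/2$.

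Form $M$ with $\rho'$. For all $\Phi$ and $\omega\in\Omega$, Cauchy–Schwarz gives
$$\operatorname{tr}\bigl(\Pi_EM(\Phi,\omega)\bigr)\ge\frac{\bigl(\sum_x\rho'(x)\|\Pi_Eb_\Phi(x)\|\bigr)^2}{\langle\rho',\omega\rangle}\ge\frac{G(E)^2}8.$$
Thus $\Gamma\ge G(E)/\sqrt8$.

The conclusion of Lemma B.2(b) involves the reference only through $\Lambda$. So (8) holds for $\rho'$ with the $\Lambda$ defined from $\rho$, and gives $\mathbb E_\sigma W(\widehat E)\ge G(E)/(6\sqrt{\pi\Lambda})$. The upper bound in Theorem 3.1 and $18\sqrt\pi<32$ finish the proof. ∎
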